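# Matrix Chernoff Bounds from Scalar Chernoff Bounds, and the Price of Anticorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the matrix Chernoff bound nearly follows from the scalar one. Let $X_1,\dots,X_n$ be nonnegative random weights, and assume only that every nonnegative combination of them satisfies the Poisson exponential moment bound behind the usual Chernoff inequality. We prove the matrix Chernoff upper tail for $\sum_i X_iA_i$, for all positive semidefinite $d\times d$ matrices $A_i$. At relative deviation $\epsilon\le1$ the exponent has the usual order, and the prefactor $d$ becomes $(2d)^{O(\Lambda^5)}$, where $\Lambda=\log\log(16nd)+\log(1/\epsilon)$. If nonpositive combinations also satisfy the scalar bound, the lower tail holds too. This covers the upper tail for all anticorrelated bits, and both tails for all entropically independent distributions, with no assumption on conditional distributions.

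Some loss is necessary. We construct anticorrelated fair bits that violate the ordinary matrix Chernoff bound: along a sequence $\epsilon\to0$, the power of $d$ in the prefactor must be at least $\log(1/\epsilon)^{1/2-o(1)}$.

## 1 Introduction

The scalar Chernoff bound needs much less than independence. Call random bits $\delta_1,\dots,\delta_n$ with means $p_i$ *anticorrelated* if

$$\mathrm E\prod_{i\in T}\delta_i\le\prod_{i\in T}p_i\qquad\text{for all }T\subseteq[n].$$

Such bits obey the usual upper tail bound [PS97]. Nelson and Nguyen [NN13] used this condition, as part of their OSNAP property, to analyze many sparse subspace embeddings at once.

The matrix Chernoff bound [AW02, Tro12] has been less flexible. Cohen [Coh16] used its proof to obtain nearly optimal sparse embeddings. His argument needs an estimate for each summand under every conditioning on the previous ones, and this requires a device specific to the distribution. He left open whether the method can be run systematically from a simple condition like anticorrelation. Optimal parameters for one standard embedding have since been obtained by other means [Hei26]. We study the underlying question about the concentration inequality: how much of the matrix Chernoff bound survives when only the scalar one is known?

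Our hypothesis on the nonnegative weights $X_i$ is that $\mathrm E\exp(\sum_i t_iX_i)\le\exp(\sum_ip_i(e^{t_i}-1))$ for all $t\ge0$. If $0\preceq A_i\preceq RI$ and $\sum_ip_iA_i\preceq\mu I$, we prove for $0<\epsilon\le 1$ that

$$P\Big[\lambda_{\max}\Big(\sum_iX_iA_i\Big)\ge(1+\epsilon)\mu\Big]\le(2d)^{O(\Lambda^5)}\exp\Big(-\frac{\epsilon^2\mu}{1000R}\Big),\qquad \Lambda=\log\frac{\log(16nd)}{\epsilon}.$$

The lower tail has the same bound if the hypothesis also holds for $t\le0$ (theorem 4.1). At constant $\epsilon$, the price of giving up all other structure is thus a factor $(\log\log nd)^{O(1)}$ on the usual $\log d$. One may also replace $\Lambda$ by $\log(2d/\epsilon)$, which removes all dependence on $n$.

Earlier matrix bounds for dependent sampling use more information about the distribution. They treat strongly Rayleigh measures [KS18], measures that remain $\ell_\infty$-independent under conditioning [KKS22], and other structured classes [AK25, Erc26]. Our hypothesis follows from entropic independence [AJK+22] of the given distribution alone.

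Two black-box transfers are closer to ours. The majorizing measure theorem [Tal87] turns two-sided subgaussian bounds into bounds in every norm, but rare events are far from subgaussian at the scale of their variance. Fang and Wang [FW26] show that spread random sets, after thinning, are dominated by independent ones. For anticorrelated bits this controls deviations by a large constant factor, with no loss in the prefactor. It does not give the $\epsilon^2\mu$ exponent, and it does not apply under our weaker hypothesis.

In fact the ordinary bound is false for anticorrelated bits. Theorem 5.1 gives examples with $R=1$ and $\epsilon^2\mu=\Omega(\sqrt d)$ in which the upper deviation has probability at least $1/2$. In these examples $\epsilon$ is exponentially small in $d$, and they show that a power of $\log(1/\epsilon)$ must appear in our theorem. We do not determine the best power, and we do not know whether the $\log\log(nd)$ term is needed.

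## 2 Background

Throughout, $X$ is a random vector in $[0,\infty)^n$ and $p\in(0,\infty)^n$. The two scalar hypotheses are, for all $t\in[0,\infty)^n$,

$$\mathrm E\,e^{\langle t,X\rangle}\le\exp\Big(\sum_ip_i(e^{t_i}-1)\Big),\tag{U}$$

$$\mathrm E\,e^{-\langle t,X\rangle}\le\exp\Big(\sum_ip_i(e^{-t_i}-1)\Big).\tag{L}$$

Anticorrelated bits satisfy (U), because $\prod_i(1+\delta_i(e^{t_i}-1))$ expands with nonnegative coefficients.

We write $A(x)=\sum_ix_iA_i$ and $z_+=\max(z,0)$. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. We use the chain rule, the variational inequality $\mathrm E_\nu f\le D(\nu\|\nu_0)+\log\mathrm E_{\nu_0}e^f$, and the identity

$$\mathrm E\,D(P_{W|Z}\|Q)=I(W;Z)+D(P_W\|Q).\tag{1}$$

A *state* is a positive semidefinite $d\times d$ matrix of trace one. Its entropy $\mathrm{Ent}(\rho)=-\operatorname{tr}\rho\log\rho$ lies in $[0,\log d]$. For states, $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)\ge0$. The Gibbs variational principle and the Golden–Thompson inequality give, for every symmetric $B$,

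$$D(\rho\|\sigma)\ge\operatorname{tr}\rho B-\log\operatorname{tr}e^{\log\sigma+B}\ge\operatorname{tr}\rho B-\log\operatorname{tr}(\sigma e^B).\tag{2}$$

The outer inequality extends to singular $\sigma$ by a limit.

## 3 Our Approach

This section is informal. The proofs begin in the next one.

Suppose that $A(X)$ usually has a large eigenvalue, and let $\rho$ be the projection onto the top eigenvector. Then the test $t_i=\operatorname{tr}(\rho A_i)$ detects a large deviation of $X$. This does not contradict (U), since the test depends on $X$. We would get a contradiction if a nearly equally good test could be computed from a message $Z$ with $I(X;Z)\ll\epsilon^2\mu$.

A natural message is a sample of indices, drawn with intensity $\tau X$. The entropy of the posterior mean of $\rho$ can fall by at most $\log d$, so a rate $\tau\ll1$ suffices to learn a good state. Unfortunately, each index can cost $\log n$ bits to name.

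The main idea is to repeat the process. Given any message $Z$, draw a new sample with intensity $\tau\,\mathrm E[X|Z]$, and then discard $Z$. Naming this sample costs about $\tau$ times the divergence of $\mathrm E[X|Z]$ from $p$. The scalar Chernoff bound says that this divergence is at most $I(X;Z)$. Each round therefore halves the information, at a small cost in the quality of the test.

Two more ideas are needed. First, a test can have many small coordinates, so the first message may be $d$ times too long, which would force $\log d$ rounds. We use nested messages instead. Message $j$ handles test values near $2^{-j}$, and its information is charged with weight $2^{-j}$. Then $O(\Lambda)$ rounds suffice. Second, (U) says nothing about coordinates where $X$ is too small. We sample these only where the current test overestimates them, and we control their mass using the fact that the old test has positive value.

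Several ingredients have precedents. Conditioning on a few samples against an entropy budget is the pinning lemma [Mon08, RT12]. Teaching a state through its mistakes comes from Aaronson's simulation of quantum messages [Aar05]. Weighted sums of mutual informations appear in information-theoretic chaining [AAV18, LZ26]. Our counterexample is built on the hidden matching problem [GKK+07], and one-way communication has previously been linked to matrix discrepancy [HRS22].

## 4 Proof of main results

We begin with a normalized setting. Assume that $A_i\succeq0$, $\|A_i\|=1$ and $A(p)\preceq\mu I$. Fix $0<\epsilon\le1$ and a sign $s=\pm1$. Assume (U), and also (L) if $s=-1$. Put

$$Y=s(X-p),\qquad\zeta=\epsilon^2\mu/1000,\qquad\mathcal E=\{\lambda_{\max}(A(Y))\ge\epsilon\mu,\ \ A(X)\preceq2\mu I\}.$$

Most of the work is to prove, for an absolute constant $C_0$, that

$$\epsilon^2\mu\ge C_0\Lambda^5\log(2d)\quad\Longrightarrow\quad P[\mathcal E]<e^{-\zeta}.\tag{3}$$

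Suppose that the premise holds and that $P[\mathcal E]\ge e^{-\zeta}$. **Until (3) is proved, all expectations and informations refer to the law conditioned on $\mathcal E$.** Taking traces gives $\sum_ip_i\le d\mu$ and $\sum_iX_i\le2d\mu$. Let $\rho=\rho(X)$ be a state with $\operatorname{tr}\rho A(Y)\ge\epsilon\mu$.

Our parameters are

$$J=\lceil\log_2(16d/\epsilon)\rceil,\quad r=\lceil C_1\Lambda\rceil,\quad\alpha=\frac\epsilon{8r},\quad\beta=\frac{\alpha}{100(J+1)},\quad K=2\log\frac1\beta,\quad L=\log\frac{3nd}\beta.$$

We have $\Lambda\ge1$, $1/\epsilon\le e^\Lambda$, $J=O(e^\Lambda)$ and $L=O(e^\Lambda+\log r)$. We can therefore fix an absolute $C_1$ such that

$$2^{r-1}\ge1000L/\epsilon^2.\tag{4}$$

Then $3\le K=O(\Lambda)$, so for large enough $C_0$,

$$\xi:=\frac{K^3\log(2d)}{\alpha^2\mu}\le10^{-6}.\tag{5}$$

The scalar hypotheses enter the proof of (3) only through the next lemma.

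**Lemma 4.1.** *Let $Z$ be finite-valued and jointly distributed with $X$, and let $y=\mathrm E[Y|Z]$. For every $t=t(Z)\in[0,1]^n$,*

$$\mathrm E\langle t,y\rangle\le I(X;Z)+\zeta+\mathrm E\sum_ip_it_i^2.\tag{6}$$

*Moreover,*

$$\mathrm E\sum_i|y_i|\Big(\log\frac{|y_i|}{ep_i}\Big)_+\le I(X;Z)+\zeta.\tag{7}$$

*Proof.* By (1), the law of $X$ given $Z$ has expected divergence at most $I(X;Z)+\zeta$ from the original, unconditioned law of $X$. Put $m=\mathrm E[X|Z]$. For $t=t(Z)\ge0$, the variational inequality and (U) give

$$\mathrm E\langle t,m\rangle\le I(X;Z)+\zeta+\mathrm E\sum_ip_i(e^{t_i}-1).$$

Since $e^t-1-t\le t^2$ on $[-1,1]$, this proves (6) for $s=1$. The same argument with (L) proves it for $s=-1$.

Now take $t_i=\log(m_i/p_i)$ when $m_i>ep_i$, and $t_i=0$ otherwise. This gives (7) with $m_i$ in place of $|y_i|$. As $|y_i|\le\max(m_i,p_i)$, (7) follows. □

Next we split test values into scales. The profile below switches on gradually, so that its slope is controlled by its value.

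**Lemma 4.2.** *There is a nondecreasing 1-Lipschitz function $\psi:[0,\infty)\to[0,1]$, zero on $[0,1/2]$ and constant on $[2,\infty)$, with $\psi'\le K\psi+\beta$ almost everywhere, such that the functions $\phi_j(x)=2^{-j}\psi(2^jx)$ satisfy*

$$x-2^{-J}\le\sum_{j=0}^J\phi_j(x)\le x\qquad(0\le x\le1).$$

*Proof.* Let $\theta\in[1/2,1]$ be random, with $P[\theta\le x]=e^{K(x-1)}$ on that interval. Put $\psi(x)=\mathrm E_\theta\min((x-\theta)_+,\theta)$. For each $\theta$, the intervals $[\theta2^{-j},\theta2^{1-j}]$ with $0\le j\le J$ tile $[\theta2^{-J},2\theta]$, which gives the displayed bounds.

On $(1/2,1)$ we have $\psi'(x)=e^{K(x-1)}=K\psi(x)+\beta$. For $x>1$ we have $\psi'\le1=K\psi(1)+\beta$. The other properties are immediate. □

A *chain* is a sequence $Z=(Z_0,\dots,Z_J)$, jointly distributed with $X$, in which each term is a function of the next. It is *finite* if $Z_J$ takes finitely many values. Given a chain, put

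$$y_j=\mathrm E[Y|Z_j],\qquad T_{ji}=\mathrm E[\operatorname{tr}(\rho A_i)\mid Z_j].$$

Its *value*, *positive mass* and *cost* are

$$V=\sum_{j,i}\mathrm E\,y_{ji}\phi_j(T_{ji}),\qquad M=\sum_{j,i}\mathrm E\,(y_{ji})_+\phi_j(T_{ji}),\qquad\Psi=\sum_j2^{-j}\big(I(X;Z_j)+\zeta\big).$$

Note that $V\le M$ and $\Psi\ge\zeta$. A cheap chain cannot have large value:

**Lemma 4.3.** *If $V\ge0$, then $M\le V+4\mu$. If the chain is finite and $\Psi\le4\mu$, then $M\le4\sqrt{\Psi\mu}$.*

*Proof.* For fixed $i$, the sequence $T_{ji}$ is a nonnegative martingale. Let $j^*$ be the first $j$ with $T_{ji}>2^{-j-1}$, or $J$ if there is none. Then $\sum_j2^{-j}\mathbf 1[T_{ji}>2^{-j-1}]\le4T_{j^*i}$. Optional stopping gives

$$\sum_{j,i}2^{-j}p_i\,P[T_{ji}>2^{-j-1}]\le4\,\mathrm E\operatorname{tr}\rho A(p)\le4\mu.\tag{8}$$

If $s=1$, then $y_j\ge-p$, so $M-V\le4\mu$. If $s=-1$, then $y_j\le p$, so $M\le4\mu$.

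For the second claim, apply (6) to $Z_j$ with $t_i=\lambda\psi(2^jT_{ji})\mathbf 1[y_{ji}>0]$, where $0<\lambda\le1$. Multiply by $2^{-j}/\lambda$, sum over $j$ and use (8). This gives $M\le\Psi/\lambda+4\lambda\mu$. Take $\lambda=\sqrt{\Psi/(4\mu)}$. □

The trace inequality is used to measure how much one bit reveals about a state.

**Lemma 4.4.** *Let $\rho$ be any random state with mean $\sigma$, and let $N$ be a bit jointly distributed with it. If $0\preceq A\preceq I$ and $|\theta|\le1$, then*

$$\mathrm{Ent}(\sigma)-\mathrm E\,\mathrm{Ent}(\mathrm E[\rho|N])\ge\mathrm E\Big[N\big(\theta\operatorname{tr}((\rho-\sigma)A)-\theta^2\operatorname{tr}(\sigma A)\big)\Big].$$

*Proof.* The left side equals $\mathrm E\,D(\mathrm E[\rho|N]\,\|\,\sigma)$. Keep only the term $N=1$, and apply (2) with $B=\theta A$. Since $e^{\theta A}\preceq I+(e^\theta-1)A$, we have $\log\operatorname{tr}(\sigma e^{\theta A})\le(\theta+\theta^2)\operatorname{tr}(\sigma A)$. □

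We can now describe one round of compression.

**Lemma 4.5.** *Let $Z$ be a chain with $V\ge0$, and let $\tau>0$. There are a finite chain $Z'$, with value $V'$ and cost $\Psi'$, and finite numbers $F,W\ge0$, such that*

$$V'\ge V-F,\tag{9}$$

$$W\le K(2M+F)+\alpha\mu/8,\tag{10}$$

$$F\le\frac{2\log d}{\tau\gamma}+4\gamma W+\gamma\alpha\mu\qquad\text{for all }0<\gamma\le1/2,\tag{11}$$

$$\Psi'\le2\zeta+4\tau LW.\tag{12}$$

*If $Z$ is finite, then also*

$$\Psi'\le2\zeta+4\tau(KW+\Psi).\tag{13}$$

*Proof.* We generate a transcript in stages $j=0,\dots,J$, each with $B$ steps. Put $\eta=2n\tau/B$ and $b_i=\beta(p_i+\mu/n)$.

Consider a step of stage $j$, and let $H$ be the transcript so far. Put $\sigma=\mathrm E[\rho|H]$ and $S_i=\operatorname{tr}(\sigma A_i)$. Define

$$a_i=|y_{ji}|\,\frac{\phi_j(T_{ji})-\phi_j(S_i)}{T_{ji}-S_i}\quad\text{if }y_{ji}(T_{ji}-S_i)>0,\qquad a_i=0\quad\text{otherwise}.$$

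Thus $0\le a_i\le|y_{ji}|\le2d\mu$. Let $a_i^\pm=a_i\mathbf 1[\pm y_{ji}>0]$.

Using fresh randomness, choose a pair $(i,\pm)$ uniformly among the $2n$ possibilities. Then draw a bit that equals one with probability $\eta(a_i^\pm+b_i)$. Append the pair and the bit to the transcript. We take $B$ large enough that all these probabilities are at most $1/2$.

The chain is nested, so throughout stage $j$ the transcript is conditionally independent of $X$ given $Z_j$. Hence $Y_i$ can be replaced by $y_{ji}$, and $\operatorname{tr}(\rho A_i)$ by $T_{ji}$, in any expectation against a function of $Z_j$ and the transcript.

Write $\mathrm E_j$ for expectation combined with the average over the $B$ steps of stage $j$. Set

$$F=\sum_j\mathrm E_j\sum_ia_i|T_{ji}-S_i|,\qquad W=\sum_j2^{-j}\,\mathrm E_j\sum_ia_i.$$

*Value.* We have $a_i|T_{ji}-S_i|=\big(y_{ji}(\phi_j(T_{ji})-\phi_j(S_i))\big)_+$. For each $k\le B$, the transcripts just before step $k$ of stages $0,\dots,J$ form a finite chain. The average of the values of these chains is at least $V-F$. Let $Z'$ be the best of them. This proves (9).

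*Mass.* The slope bound in lemma 4.2 gives

$$2^{-j}a_i\le K|y_{ji}|\,\phi_j(\max(T_{ji},S_i))\,\mathbf 1[a_i>0]+2\beta|y_{ji}|(T_{ji}+S_i).$$

The first term is at most $K|y_{ji}|\phi_j(T_{ji})+Ka_i|T_{ji}-S_i|$. Its total is therefore at most $K(2M-V+F)$. For the second term, $A(X)\preceq2\mu I$ and $A(p)\preceq\mu I$ imply $\sum_i|y_{ji}|A_i\preceq3\mu I$. Its total is at most $12\beta(J+1)\mu\le\alpha\mu/8$. This proves (10).

*Entropy.* Condition on $H$ and on the pair $(i,\pm)$, and apply lemma 4.4 with $A=A_i$ and $\theta=\pm\gamma$. Since $\mathrm E[T_{ji}|H]=S_i$, the constant $b_i$ contributes nothing to the term linear in $\theta$. The expected decrease of $\mathrm{Ent}(\sigma)$ is therefore at least

$$\eta\,\mathrm E\big[\gamma a_i^\pm|T_{ji}-S_i|-\gamma^2(a_i^\pm+b_i)S_i\ \big|\ H\big].$$

If $a_i>0$, then $\min(T_{ji},S_i)\le2^{1-j}$, because $\psi$ is constant beyond $2$. In that case $S_i\le2^{1-j}+|T_{ji}-S_i|$. Also, $\sum_ib_iS_i\le2\beta\mu$. The total expected decrease over all steps is at most $\log d$, so

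$$\log d\ge\tau\Big(\frac\gamma2F-2\gamma^2W-4\gamma^2\beta(J+1)\mu\Big).$$

This implies (11).

*Cost.* Compare the transcript with a reference process that chooses the pairs in the same way, but draws each bit with probability $\eta b_i$. For $0<q_0\le q_1\le1/2$, the divergence between bits with these means is

$$\int_{q_0}^{q_1}\frac{q_1-x}{x(1-x)}\,dx\le2(q_1-q_0)\log\frac{q_1}{q_0}.$$

By (1) and the chain rule, $I(X;Z'_j)\le I(X,Z;Z'_j)\le c_0+\dots+c_j$, where

$$c_j=2\tau\,\mathrm E_j\sum_ia_i\log(1+a_i/b_i).$$

Hence $\Psi'\le2\zeta+2\sum_j2^{-j}c_j$. The bound $\log(1+a_i/b_i)\le L$ gives (12). We also have

$$\log(1+a_i/b_i)\le\log\frac4\beta+\Big(\log\frac{|y_{ji}|}{ep_i}\Big)_+,\qquad\log\frac4\beta\le K.$$

Since $a_i\le|y_{ji}|$, applying (7) to each $Z_j$ gives (13). □

**Lemma 4.6.** *For every chain with $V\ge0$, there is a finite chain with*

$$\mu+V'\ge(1-\alpha)(\mu+V),\qquad\Psi'\le2\zeta+L\mu.$$

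*If the given chain is finite, then in addition $\Psi'\le2\zeta+\Psi/2$.*

*Proof.* Put $\Delta=\alpha(\mu+V)$ and $\bar M=M+\Delta$. Lemma 4.3 gives $\bar M\le5(\mu+V)$. Apply lemma 4.5 with

$$\gamma=\frac\Delta{32K\bar M}\le\frac1{96},\qquad\tau=\frac{4\log(2d)}{\gamma\Delta}.$$

Substituting (10) into (11) gives $F\le\Delta/2+\Delta/4+F/8+\Delta/64$. Thus $F\le\Delta$, which proves the claim about $V'$. Now (10) gives $W\le2K\bar M$. Consequently,

$$\tau\le640\,\xi,\qquad\tau KW\le256\,\xi\,Q,\qquad\text{where }Q=\frac{\mu\bar M^2}{(\mu+V)^2}\le25\mu.$$

The first cost bound follows from (12) and (5).

For a finite chain we claim that $Q\le64\Psi$. This is clear if $\Psi>4\mu$. Otherwise, lemma 4.3 gives $Q\le32\Psi+2\alpha^2\mu$, and $\alpha^2\mu\le16\zeta\le16\Psi$. Now (13) and (5) give

$$\Psi'\le2\zeta+4(256\cdot64+640)\,\xi\,\Psi\le2\zeta+\Psi/2.\qquad\square$$

*Proof of (3).* Start with the chain $Z_0=\dots=Z_J=X$. By lemma 4.2, its value is at least $\epsilon\mu-2^{-J}\cdot2d\mu\ge7\epsilon\mu/8$. Apply lemma 4.6 a total of $r$ times. At every round,

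$$\mu+V\ge(1-\epsilon/8)(1+7\epsilon/8)\mu\ge(1+\epsilon/2)\mu,$$

so the value stays at least $\epsilon\mu/2$. By (4), the final cost is at most $4\zeta+2^{1-r}L\mu\le5\zeta$. Lemma 4.3 then gives $V\le4\sqrt{5\zeta\mu}<0.3\,\epsilon\mu$, a contradiction. □

We now return to the unconditioned law and remove the normalization.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0\preceq A_i\preceq RI$ be $d\times d$ matrices, and let $\mu>0$ and $0<\epsilon\le1$. Put*

$$\Lambda=\log\frac{\log(16nd)}\epsilon,\qquad\Gamma=(2d)^{C\Lambda^5}\exp\Big(-\frac{\epsilon^2\mu}{1000R}\Big).$$

1. *If $X$ satisfies (U) and $A(p)\preceq\mu I$, then $P[\lambda_{\max}(A(X))\ge(1+\epsilon)\mu]\le\Gamma$.*
2. *If $X$ satisfies (U) and (L), and $A(p)\succeq\mu I$, then $P[\lambda_{\min}(A(X))\le(1-\epsilon)\mu]\le\Gamma$.*

*Proof.* Scale so that $R=1$. In part 2, replace $A_i$ by $\mu A(p)^{-1/2}A_iA(p)^{-1/2}$. This does not increase norms or shrink the bad event, and it makes $A(p)=\mu I$.

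Discard zero matrices, and replace $(A_i,X_i,p_i)$ by $(A_i/\|A_i\|,\ \|A_i\|X_i,\ \|A_i\|p_i)$. Both hypotheses are preserved, since $e^{at}-1\le a(e^t-1)$ for $a\in[0,1]$ and real $t$. We may assume the premise of (3), since otherwise $\Gamma\ge1$.

For part 1, the vector $X\min(1,2\mu/\|A(X)\|)$ satisfies (U) and has the same bad event as $X$. Applying (3) to it with $s=1$ bounds the probability by $e^{-\zeta}$.

For part 2, we have just shown that $A(X)\preceq2\mu I$ fails with probability at most $e^{-\zeta}$. Applying (3) with $s=-1$ gives a total of at most $2e^{-\zeta}\le\Gamma$. □

**Corollary 4.1.** *Theorem 4.1 also holds with $\Gamma=(2d)^{C\log^5(4d/\epsilon)}\exp(-c\epsilon^2\mu/R)$, for absolute constants $C,c>0$ and every $n$.*

*Proof.* Normalize as above. Round each $A_i$ to an $\epsilon/(20d)$-net of the positive semidefinite matrices of norm one. Such a net has at most $(60d/\epsilon)^{d^2}$ elements. Merge coordinates with equal matrices by adding their $X_i$ and their $p_i$. This preserves (U) and (L), and now $\Lambda=O(\log(4d/\epsilon))$.

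By (U), we have $\sum_iX_i\le3d\mu$ except with probability $e^{-\mu}$. In that case rounding moves $A(X)$ by at most $3\epsilon\mu/20$. It moves $A(p)$ by at most $\epsilon\mu/20$. Apply the theorem with $\epsilon/2$ and $(1\pm\epsilon/20)\mu$. □

As an application, we obtain subspace embeddings from dependent row sampling. A law $\pi$ on $k$-subsets of $[n]$ is *$\kappa$-entropically independent* [AJK+22] if $D(\nu_1\|\pi_1)\le(\kappa/k)D(\nu\|\pi)$ for every law $\nu$ on $k$-subsets. Here $\nu_1$ is the law of a uniform element of a set drawn from $\nu$.

**Corollary 4.2.** *Let $U$ be an $n\times d$ matrix with orthonormal columns and rows $u_i$, and let $0<\epsilon,\delta\le1$. Draw $S$ from a $\kappa$-entropically independent law whose marginals $p_i>0$ satisfy*

$$p_i\ge C\kappa\|u_i\|^2\,\frac{\Lambda^5\log(2d)+\log(1/\delta)}{\epsilon^2},$$

*where $C$ is a large absolute constant. If $\Pi$ has rows $e_i^T/\sqrt{p_i}$ for $i\in S$, then $\|(\Pi U)^T(\Pi U)-I\|\le\epsilon$ with probability at least $1-\delta$.*

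*Proof.* For every real vector $t$, the variational formula gives

$$\log\mathrm E\,e^{\langle t,\mathbf 1_S\rangle/\kappa}\le\frac k\kappa\sup_\nu\big(\langle t,\nu_1\rangle-D(\nu_1\|\pi_1)\big)\le\frac k\kappa\log\sum_i\frac{p_i}ke^{t_i}\le\sum_i\frac{p_i}\kappa(e^{t_i}-1).$$

Apply both parts of theorem 4.1 to $X=\mathbf 1_S/\kappa$ and $A_i=\kappa u_iu_i^T/p_i$, with $\mu=1$. □

## 5 Limits of anticorrelation

This section shows that the prefactor cannot be returned to $d$, or to any fixed power of $d$.

Let $D$ be a large multiple of $8$. Let $\mathcal G$ be the set of pairs $g=(\mathcal M,z)$, where $\mathcal M$ is a matching of $D/8$ edges on $[D]$ and $z\in\{\pm1\}^{\mathcal M}$. Its size $N$ satisfies $2^{D/8}\le N\le D^{D/4}$. Put

$$A_g=\frac12\Big(I-\sum_{ab\in\mathcal M}z_{ab}(e_ae_b^T+e_be_a^T)\Big).$$

Then $0\preceq A_g\preceq I$, and these matrices average to $I/2$.

Let $x$ be uniform in $\{\pm1\}^D$. Set $\ell_x(g)=2^{D/8}$ if $z_{ab}=x_ax_b$ on every edge of $\mathcal M$, and $\ell_x(g)=0$ otherwise. This function has mean one in each of $x$ and $g$. Whenever it is nonzero, $x^TA_gx/D=3/8$. So the vector $x$ distinguishes the matchings that agree with it. The following lemma, proved in appendix A, says that a fixed nonnegative test rarely can.

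**Lemma 5.1.** *Let $h:\mathcal G\to\mathbb R$ have $\operatorname{avg}h^2=1$, and put $G(x)=\operatorname{avg}_gh(g)(1-\ell_x(g))$. Then $\mathrm EG=0$ and $\mathrm EG^2\le2/D$. If $h\ge0$ and $D$ is large enough, then $\mathrm Ee^{\lambda G}\le\exp(20\lambda^2/\sqrt D)$ for all $\lambda\ge0$.*

It remains to convert this estimate into exact anticorrelation.

**Theorem 5.1.** *For every sufficiently large multiple $D$ of $8$, there is an $\epsilon$ with $e^{-O(D\log D)}\le\epsilon\le e^{-\Omega(D)}$ such that the following holds. For every $m\ge1$ there are anticorrelated bits $\delta_i$, each with mean $1/2$, and matrices $0\preceq A_i\preceq I$ of dimension $d=D^m$, with*

$$\mathrm E\,A(\delta)=\mu I,\qquad\epsilon^2\mu=\frac{m\sqrt D}{2\cdot10^5},\qquad P[\lambda_{\max}(A(\delta))\ge(1+\epsilon)\mu]\ge\frac12.$$

*Proof.* First take $m=1$. Put $\kappa=\sqrt D/2000$ and $Y_g=\sqrt{\kappa/N}\,(1-\ell_x(g))$. By lemma 5.1, $Y$ is centered, $\operatorname{Cov}Y\preceq I/50$, and $\mathrm Ee^{\langle t,Y\rangle}\le e^{\|t\|^2/100}$ for $t\ge0$. Since $\sum_gY_g=0$, we also have

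$$\operatorname{Cov}Y\preceq\Sigma:=(I-\mathbf 1\mathbf 1^T/N)/50.$$

Let $Y^\circ$ be $(\Sigma-\operatorname{Cov}Y)^{1/2}$ applied to a vector of independent signs, independent of $x$. Then $Y+Y^\circ$ has covariance $\Sigma$, and its entries are at most $N$ in absolute value. Its exponential moment at $t\ge0$ is at most $e^{\|t\|^2/50}$.

Put $q=2N^{20}$. Round each entry of $\sqrt q\,(Y+Y^\circ)$ to an adjacent even integer $w_g$, independently and without bias. Then $\mathrm Ew=0$ and $|w_g|\le2N\sqrt q$. Using Hoeffding's lemma for the rounding errors, we get

$$\mathrm Ew_gw_{g'}=-\frac q{50N}\ \ (g\ne g'),\qquad\mathrm Ew_g^2\le\frac q{50}+1,\qquad\mathrm Ee^{\langle t,w\rangle}\le e^{q\|t\|^2/25}\ \ (t\ge0).\tag{14}$$

For each $g$, create a group of $q$ bits, all carrying the matrix $A_g$. Given $w$, set a uniformly random subset of $(q+w_g)/2$ of them to one, independently across groups. Every bit has mean $1/2$, and $\mu=qN/4$.

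*Anticorrelation.* Let $T$ contain $k_g$ bits of group $g$, and $k\ge2$ bits in all. Then

$$2^k\,\mathrm E\prod_{i\in T}\delta_i=\mathrm E\prod_g\prod_{i=0}^{k_g-1}(1+v_{g,i}),\qquad v_{g,i}=\frac{w_g-i}{q-i}.\tag{15}$$

We must show that this is at most one.

Suppose that $k\le2N$, and expand the product. Since $|v_{g,i}|=O(N/\sqrt q)$, the terms of degree at least three total $O(N^6q^{-3/2})$. The linear terms contribute at most $-1/q$ for each pair of bits in the same group. A quadratic term has expectation $q^{-2}\,\mathrm Ew_gw_{g'}+O(N^2/q^2)$.

By (14), the net contribution of every pair, in the same group or not, is at most $-1/(50Nq)+O(N^2/q^2)$. There is at least one pair, and $\sqrt q\ge N^{10}$. Hence (15) is less than one for large $D$.

Suppose instead that $k>2N$. We may assume that every $k_g\le0.6q$, since otherwise (15) vanishes. Whenever the product is nonzero, all its factors are positive. It is therefore at most

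$$\exp\Big(\sum_gt_gw_g-\sum_g\frac{k_g(k_g-1)}{2q}\Big),\qquad t_g=\sum_{i<k_g}\frac1{q-i}\le\frac{5k_g}{2q}.$$

By (14), its expectation is at most $\exp\big((2k-\sum_gk_g^2)/(4q)\big)$. This is at most one, because $\sum_gk_g^2\ge k^2/N\ge2k$.

*The eigenvalue.* We have $A(\delta)-\mu I=\frac12\sum_gw_gA_g$. Evaluate this quadratic form at $x/\sqrt D$. The contribution of $Y$ is

$$\frac12\sqrt{q\kappa N}\Big(\frac12-\frac38\Big)=\frac{\sqrt{\kappa\mu}}8.$$

The contribution of $Y^\circ$ is symmetric given $x$, and that of the rounding is at most $N$ in absolute value. So the form is at least $\sqrt{\kappa\mu}/10$ with probability at least $1/2$. Take $\epsilon=\sqrt{\kappa/\mu}/10$.

For general $m$, use $m$ independent copies, each acting on its own factor of $(\mathbb R^D)^{\otimes m}$. Evaluate the form at the tensor product of the test vectors. The mean and all three contributions add, and the sum of the symmetric terms is again symmetric. □

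Consequently, fix any $c>0$. A bound of the form $(2d)^{B(\epsilon)}e^{-c\epsilon^2\mu/R}$ for all anticorrelated bits requires, along this sequence of $\epsilon$,

$$B(\epsilon)=\Omega(\sqrt D/\log D)\ge\log(1/\epsilon)^{1/2-o(1)}.$$

The same matrices show that (U) cannot be dropped from part 2 of theorem 4.1, even at constant $\epsilon$.

**Theorem 5.2.** *For every sufficiently large multiple $d$ of $8$, there are $n\le d^{d/4}$ weights satisfying (L), and matrices $0\preceq A_i\preceq I$, such that $A(p)=\mu I$ with $\mu=\sqrt d/320$, and $\lambda_{\min}(A(X))\le3\mu/4$ always.*

*Proof.* Take $D=d$, $p_g=2\mu/N$ and $X_g=p_g\ell_x(g)$. The vector $x$ gives the eigenvalue bound. Given $t\ge0$, put $h_g=\min(t_g,2)$. By lemma 5.1,

$$\mathrm Ee^{-\langle t,X\rangle}\le\mathrm Ee^{-\langle h,X\rangle}\le\exp\Big(\sum_gp_g(-h_g+h_g^2/8)\Big).$$

Since $-h_g+h_g^2/8\le e^{-t_g}-1$, this proves (L). □

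## A Auxiliary inequalities

We prove lemma 5.1 by the Fourier argument of [GKK+07]. For $f:\{\pm1\}^D\to\mathbb R$, let $\mathcal W_k(f)=\sum_{|S|=k}\hat f(S)^2$. The hypercontractive inequality [O'D14] states that

$$\sum_k\theta^k\,\mathcal W_k(f)\le\|f\|_{1+\theta}^2\qquad(0\le\theta\le1).$$

*Proof of lemma 5.1.* Expand $h(\mathcal M,\cdot)$ in the characters of $z$. This gives

$$G(x)=-\operatorname{avg}_{\mathcal M}\sum_{\emptyset\ne S\subseteq\mathcal M}\hat h_{\mathcal M}(S)\prod_{ab\in S}x_ax_b,$$

so $\mathrm EG=0$. The union of $j$ random edges of a random matching is a uniform set of size $2j$. By Cauchy–Schwarz and Parseval, every $f$ therefore satisfies

$$(\mathrm EfG)^2\le\sum_{j=1}^{D/8}\frac{\binom{D/8}j}{\binom D{2j}}\mathcal W_{2j}(f)\le\sum_{j=1}^{D/8}\Big(\frac{ej}{2D}\Big)^j\mathcal W_{2j}(f).\tag{16}$$

The last coefficients decrease over this range of $j$. Taking $f=G$ gives $\mathrm EG^2\le e/(2D)\le2/D$.

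Now let $k$ be an integer with $1\le k\le\sqrt D/10$. Let $f$ be the indicator of an event of probability at least $e^{-k}$, divided by that probability. Then $\|f\|_{1+\theta}^2\le e^{2\theta k}$ and $\|f\|_2^2\le e^k$. Choosing $\theta=j/k$ gives $\mathcal W_{2j}(f)\le(ek/j)^{2j}$ for $j\le k$. By (16),

$$(\mathrm EfG)^2\le\sum_{j=1}^k\Big(\frac{e^3k^2}{2Dj}\Big)^j+\Big(\frac{e^2k}{2D}\Big)^k<\frac{16k^2}D.$$

It follows that $P[G\ge4k/\sqrt D]<e^{-k}$.

If $h\ge0$, then $G\le\operatorname{avg}h\le1$. Taking $k=\lfloor a\sqrt D/10\rfloor$ for $a\le1$, we obtain

$$P[G\ge a]\le e^{1-a\sqrt D/10}\qquad\text{for all }a\ge0.$$

For $0\le\lambda\le\sqrt D/20$, this tail bound and the variance bound give

$$\mathrm Ee^{\lambda G}\le1+\frac{\lambda^2}2\,\mathrm E\big[G^2e^{\lambda G_+}\big]\le1+O(\lambda^2/D),$$

which suffices for large $D$. For $\lambda>\sqrt D/20$, we have $\mathrm Ee^{\lambda G}\le e^\lambda\le\exp(20\lambda^2/\sqrt D)$. □
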